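\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[most]{tcolorbox}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtcolorbox{conclusionbox}[1]{colframe=cyan!70!black,colback=cyan!4!white,fonttitle=\bfseries,title=#1}

\newcommand{\G}{\mathbb{G}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\minv}{m_{\mathrm{inv}}}
\newcommand{\magn}{m_{\mathrm{agn}}}

\title{The Price of Canonization: an Interpolation Law for Generalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

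\begin{abstract}
Canonization turns an arbitrary backbone into an invariant model. Sverdlov, Friedman, Hordan and Dym showed that its covering numbers lie between those of invariant models and those of models that ignore the symmetry. These extremes can differ by the order of the group. We determine how much of this gap can be closed by a canonization that is chosen before seeing the data. For every compact orthogonal group we construct one randomly seeded canonization such that, for every data distribution and every $\alpha\in(0,1]$, the canonized covering number at radius $O(\epsilon/\sqrt\alpha)$ is at most a constant times $\N_{\mathrm{invariant}}^{1-\alpha}\N_{\mathrm{agnostic}}^{\alpha}$, both taken at radius $\epsilon$. The same law governs the sample complexity of uniform convergence. We prove that the trade-off is optimal: over finite groups, the best squared inflation of the radius at overhead $|\G|^\alpha$ lies between $1/\alpha$ and $1/\alpha+1$. Finally, for noisy graphs and high-dimensional point clouds with noise level $\sigma$, we show that the best possible canonized covering number is $\N_{\mathrm{agnostic}}^{\sigma^2+o(1)}$. A simple sorting rule attains this exponent, whereas Hilbert sorting has exponent at least $0.9\sigma$, and lexicographic and degree sorting have exponent $1$.
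\end{abstract}

\section{Introduction}
Symmetry is one of the most useful priors in learning from graphs, point clouds and images. An invariant model does not need to see each object in each pose, and for a large group this can save an exponential number of samples.

Canonization promises this saving without a special architecture. It replaces each input by a fixed representative of its orbit, and passes the result to an ordinary backbone \cite{kaba,ptv3}. Sverdlov, Friedman, Hordan and Dym \cite{source} proposed to judge a canonization $c$ by the covering number of its image, and proved the hierarchy
\begin{equation}\label{eq:hierarchy}
\N(K/\G,\epsilon)\le \N(c(K),\epsilon)\le \N(K,\epsilon)\le |\G|\cdot\N(K/\G,\epsilon).
\end{equation}
They showed that isometric canonizations attain the lower end, and that sufficiently discontinuous ones attain the upper end on some domains. However, most groups of interest admit no continuous canonization \cite{dym}, and for permutations the two ends of \eqref{eq:hierarchy} are a factor $n!$ apart. This leaves the main question open: \emph{how much of the benefit of invariance can a canonization guarantee?}

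If the data distribution and the radius are known, the answer is all of it: align each input with the nearest center of an optimal cover of the quotient. But sorting rules, PCA frames and canonical graph labelings are fixed in advance, and the data occupy an unknown small part of the input space. In this paper we answer the question in that setting. We make three contributions.

\begin{enumerate}
\item \textbf{An interpolation law.} Every compact orthogonal group has a seeded canonization whose covering numbers and sample complexity are bounded, for every distribution, by a weighted geometric mean of the invariant and agnostic ones. Giving weight $\alpha$ to the agnostic side costs a factor $O(1/\sqrt\alpha)$ in accuracy. No constant depends on the group or the dimension (Section \ref{sec:upper}).
\item \textbf{Optimality.} No canonization has a better trade-off. Over finite groups, our upper and lower bounds on the squared loss in radius differ by at most an additive $1$. The seed is also necessary (Section \ref{sec:lower}).
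\item \textbf{Point clouds and graphs.} For noisy copies of a random template we compute the exact exponents of the standard sorting canonizations. We also give an efficient canonization with the best possible exponent (Section \ref{sec:case}).
\end{enumerate}

\subsection{Related Work}
\paragraph{Canonization and generalization}
The closest work is \cite{source}. Besides \eqref{eq:hierarchy}, it shows that on the full cube of point clouds in fixed dimension, Hilbert sorting has polynomial covering numbers and lexicographic sorting has exponential ones. Tahmasebi and Jegelka \cite{tj} compare canonization with group averaging through approximation and estimation errors. To our knowledge, no earlier result improves the factor $|\G|$ in \eqref{eq:hierarchy} for general groups and unknown data, or shows that a power of $|\G|$ is lost by every canonization.

\paragraph{Coupling and compression}
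Our construction uses the Poisson functional representation of Li and El Gamal \cite{lieg}. Li and Anantharam \cite{liana} apply it over a sequence of scales to couple many distributions at once, and Theis et al.\ \cite{theis} apply it along a Gaussian diffusion for compression. The diffusion is a form of Eldan's stochastic localization \cite{eldan}. Lemma \ref{lem:read} is a pathwise version of known bounds for exponential weights and mismatched estimation \cite{leung,verdu}. What we add is the use of these tools to build a canonization, and the resulting bound on its covering numbers.

\paragraph{Hashing and common randomness}
Inverse-square exponents are familiar from locality-sensitive hashing \cite{ai,owz}, and Panigrahy \cite{pani} studied the entropy of the hash of a noisy point. The factor $\sigma^2$ appears in the communication cost of common randomness \cite{ac}, and Lemma \ref{lem:hyper} is a Gaussian version of the hypercontractive argument of \cite{gr}. Our sorting rule uses the winner-take-all hash of \cite{wta}, and its graph version uses anchor vertices as in \cite{bes}. The data model in our lower bounds is that of high-dimensional multi-reference alignment \cite{mra}.

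\subsection{Notation}
\paragraph{Symmetry space}
Throughout, $\G$ is a closed subgroup of $O(D)$, and $|\cdot|$ is the Euclidean norm on $\R^D$. The quotient distance is $\rho_\G(x,y)=\min_{g\in\G}|gx-y|$. The data distribution $\mu$ is a $\G$-invariant Borel probability measure on $\R^D$, so inputs arrive in a random pose. This convention matters only for the agnostic baseline. Logarithms are natural.

\paragraph{Canonization}
A canonization is a Borel map $c:\R^D\to\R^D$ with $c(x)\in\G x$ and $c(gx)=c(x)$ for all $g,x$. A \emph{seeded canonization} is a jointly measurable family of canonizations indexed by a random seed. The seed is drawn once, independently of the data, and is used for both training and testing. The resulting model is therefore exactly invariant. We write $c\mu$ for the law of $c(x)$, $x\sim\mu$, given the seed.

\paragraph{Covering number}
Let $\N_\delta(\mu,\epsilon)$ be the least number of closed $\epsilon$-balls whose union has $\mu$-mass at least $1-\delta$. Define $\N_\delta(\mu/\G,\epsilon)$ in the same way using $\rho_\G$. For a set $A$, the notations $\N(A,\epsilon)$ and $\N(A/\G,\epsilon)$ refer to covers of all of $A$.

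\paragraph{Sample complexity}
The generalization gap of a class $\mathcal F$ of loss functions, for $m$ independent samples from $\mu$, is
\[
\E\sup_{f\in\mathcal F}\Big|\int f\,d\mu-\frac1m\sum_{i=1}^m f(x_i)\Big|.
\]
Let $\magn(\epsilon)$ be the least $m$ for which this is at most $\epsilon$, when $\mathcal F$ consists of all $1$-Lipschitz functions $f:\R^D\to[0,1]$. Define $\minv(\epsilon)$ using the invariant functions in this class, which are also its group averages. Define $m_c(\epsilon)$ using the functions $f\circ c$, with the expectation taken also over the seed.

\section{Canonization between Invariant and Agnostic Models}\label{sec:upper}
Our main result replaces the middle inequality of \eqref{eq:hierarchy} by an interpolation inequality.

\begin{theorem}[Proof in Appendix \ref{app:upper}]\label{thm:main}
There is an absolute constant $C$ such that every closed group $\G\le O(D)$ has a seeded canonization $c$ with the following properties, for every $\mu$ and all $\epsilon,\alpha\in(0,1]$.
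\begin{enumerate}
\item[(a)] For every $\delta\in(0,1/4)$, with probability at least $1-\delta$ over the seed,
\[
\N_{4\delta}\big(c\mu,\,7\epsilon/\sqrt\alpha\big)\le \delta^{-C}\,\N_\delta(\mu/\G,\epsilon)^{1-\alpha}\,\N_\delta(\mu,\epsilon)^{\alpha}.
\]
\item[(b)] The sample complexities satisfy
\[
m_c\big(101\epsilon/\sqrt\alpha\big)\le (2/\epsilon)^{C}\,\minv(\epsilon)^{1-\alpha}\,\magn(\epsilon)^{\alpha}.
\]
\end{enumerate}
\end{theorem}

The canonization depends only on the group. It does not depend on $\mu$, $\epsilon$ or $\alpha$, and there is no assumption on stabilizers or on the distance of the data from discontinuities. Part (b) compares the generalization gaps themselves, so it does not rely on the tightness of a covering bound.

For finite groups we obtain the correct leading constant.

\begin{theorem}[Proof in Appendix \ref{app:upper}]\label{thm:finite}
For every $\eta\in(0,1)$ there is $C=C(\eta)$ such that every finite group $\G\le O(D)$ has a seeded canonization $c$ with the following property. For every $\mu$, all $\epsilon,\alpha\in(0,1]$ and all $\delta\in(0,1/4)$, with probability at least $1-\delta$,
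\begin{equation}\label{eq:finite}
\N_{2\delta}(c\mu,L\epsilon)\le\delta^{-C}\,|\G|^{\alpha}\,\N_\delta(\mu/\G,\epsilon),
\end{equation}
where $L^2=(1+\eta)(1+1/\alpha)$.
\end{theorem}

\begin{proof}[Proof idea]
A uniform point $u$ of the orbit $\G x$ can be revealed gradually through the path $Y_t=tu+B_t$, where $B$ is a Brownian motion. We use the seed to sample such a path for all orbits at once, and set $c(x)=\lim Y_t/t$.

If two orbits are within distance $\epsilon$, their path laws on $[0,T]$ have relative entropy at most $T\epsilon^2/2$. Our coupling turns this into a list of about $e^{T\epsilon^2/2}$ paths, which serves every orbit in a given $\epsilon$-ball of the quotient with high probability. On the other hand, an orbit carries at most $\log|\G|$ nats of information. Hence the path and the center of the ball locate $u$ up to squared error $\epsilon^2+2\log|\G|/T$. Taking $T=2\alpha\log|\G|/\epsilon^2$ gives Theorem \ref{thm:finite}. For Theorem \ref{thm:main}, we replace $|\G|$ by the covering number of each orbit and sum using H\"older's inequality.
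\end{proof}

\begin{conclusionbox}{Conclusion 1}
Discontinuity does not prevent good generalization. At a constant loss in accuracy, one canonization recovers all but an arbitrarily small power of the gain from invariance, on every distribution.
\end{conclusionbox}

\section{The Trade-off Is Optimal}\label{sec:lower}
Our lower bounds use a single object observed with noise in a random pose. Let a finite group $\G$ permute the $D$ coordinates. Fix a noise level $\sigma\in(0,1)$, put $\tau=\sqrt{1-\sigma^2}$, and let
\begin{equation}\label{eq:model}
x=\tau\theta+\sigma z,\qquad \theta,z\sim N(0,I/D)\text{ independent}.
\end{equation}
Let $\mu_\theta$ be the law of $gx$ given the template $\theta$, where $g$ is uniform in $\G$. As $D\to\infty$, inputs have norm $1+o(1)$, and for fixed $\epsilon>\sigma$ and $\delta\in(0,1)$ we eventually have
\begin{equation}\label{eq:easy}
\N_\delta(\mu_\theta/\G,\epsilon)=1,\qquad \N_\delta(\mu_\theta,\epsilon)\le|\G|.
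\end{equation}
Moreover, $\minv(\sqrt2\sigma)=1$, since two samples have expected quotient distance at most $\sqrt2\sigma$. The canonizations below may depend on $\G$ and $\sigma$, but not on $\theta$.

\begin{theorem}[Proof in Appendix \ref{app:lower}]\label{thm:lower}
Take any sequence of finite groups with $|\G|\to\infty$, each acting on $\R^{\G}$ by translation, and any seeded canonizations $c$. Fix $R\in(\sigma,1)$, $\delta\in(0,1)$ and $\xi>0$. With probability tending to $1$ over $\theta$ and the seed, the distribution $\mu_\theta$ satisfies
\[
\N_\delta(c\mu_\theta,R)\ge|\G|^{\sigma^2-\xi}\qquad\text{and}\qquad m_c(R)\ge|\G|^{\sigma^2-\xi}.
\]
\end{theorem}

\begin{proof}[Proof idea]
A canonization divides Gaussian space into $|\G|$ cells of equal measure, according to the group element it applies. By hypercontractivity, the noise spreads a typical template over at least $|\G|^{\sigma^2-o(1)}$ cells. Different cells send the template to nearly orthogonal vectors.
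\end{proof}

With fewer samples than this, the generalization gap of canonized models is nearly maximal, while invariant models already have gap at most $\sqrt2\sigma$ with one sample. Cyclic shifts of a signal are a special case. The proof also applies to averaging over $\ell$ canonizations, as in frame averaging \cite{puny}. In that case, $\ell$ times the number of samples must be at least $|\G|^{\sigma^2-\xi}$.

\begin{corollary}\label{cor:sharp}
For $\alpha\in(0,1)$, let $L(\alpha)$ be the infimum of those $L$ for which, with some constant $C$, every finite orthogonal group has a seeded canonization with the guarantee \eqref{eq:finite}. Then
\[
\frac1\alpha\le L(\alpha)^2\le\frac1\alpha+1.
\]
\end{corollary}
\begin{proof}
The upper bound is Theorem \ref{thm:finite}. If $1<L<1/\sqrt\alpha$, choose $\sqrt\alpha<\sigma<\epsilon<1/L$. Then \eqref{eq:finite} and \eqref{eq:easy} contradict Theorem \ref{thm:lower} with $R=L\epsilon$.
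\end{proof}

By the same argument, the constant $7$ in Theorem \ref{thm:main}(a) cannot be replaced by a number below $1$.

We next show that the seed is needed. It is shown in \cite{source} that a canonization with $|\G|$ partial limits at a point is poor on some domain, at small radii. For translations this holds for every canonization, at constant radius.

\begin{proposition}[Proof in Appendix \ref{app:lower}]\label{prop:seed}
Fix $\epsilon\in(0,1/\sqrt2)$. If $|\G|$ is large enough, then for every deterministic canonization $c$ of the translation action on $\R^\G$ there is a finite invariant set $A$ with
\[
\N(A/\G,\epsilon)=1,\qquad \N(c(A),\epsilon)=\N(A,\epsilon)=|\G|.
\]
\end{proposition}

\begin{conclusionbox}{Conclusion 2}
To come within a factor $L$ of the covering radius of invariant models, the best canonization needs, in the worst case, $|\G|^{(1+o(1))/L^2}$ times as many balls, for large $\G$ and $L\to\infty$.
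\end{conclusionbox}

\section{Case Study: Point Clouds and Graphs}\label{sec:case}
We now let $\G=S_n$ in the model \eqref{eq:model}, and compute exact exponents at every radius in $(\sigma,1)$. We consider point clouds in $\R^{d\times n}$ with $d/\log n\to\infty$, for which we set $k=1$, and weighted directed graphs in $\R^{n\times n}$, for which we set $k=2$.

\paragraph{Standard canonizations}
\emph{Lexsort} orders points lexicographically. \emph{Degree sort} orders vertices by their row sums. \emph{Hilbert sort} maps each coordinate to $(0,1)$ by an increasing bijection sending $0$ to $1/2$, and orders the points along the standard Hilbert curve \cite{butz}. We use only the fact that this curve visits the $2^d$ orthants in reflected Gray code order.

\paragraph{Argmax sort}
Let $b=\lfloor\min(\log n,\,d/\log_2n)\rfloor$ and $q=\lceil\log n/\log b\rceil$. For large $n$ we have $bq\le d$. Split the first $bq$ coordinates of each point into $q$ blocks of length $b$, and record the position of the first maximal entry in each block. Sort the points by these codes in $[b]^q$, and break ties by Lexsort.

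For a graph, take as anchors the $\lceil\sqrt n\rceil$ vertices with the largest diagonal entries, and put them first in that order. Describe every other vertex by its vector of edge weights to the anchors, and apply argmax sort to these vectors. For both graph rules, the null set of inputs with unresolved ties is handled by any fixed canonization. Outside this set, argmax sort runs in time nearly linear in the input size.

\begin{theorem}[Proof in Appendix \ref{app:case}]\label{thm:case}
Fix $R\in(\sigma,1)$ and $\delta\in(0,1)$, and let $\beta=\big((1-R^2)/\tau^2\big)^{1/k}$. As $n\to\infty$, in probability,
\[
\log\N_\delta(\mu_\theta,R)=(\beta+o(1))\,n\log n,
\]
and every seeded canonization satisfies
\[
\N_\delta(c\mu_\theta,R)\ge\N_\delta(\mu_\theta,R)^{\sigma^2-o(1)}.
\]
Moreover, $\N_\delta(c\mu_\theta,R)=\N_\delta(\mu_\theta,R)^{\lambda+o(1)}$ for the following canonizations.
\begin{center}
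\begin{tabular}{lc}
\toprule
Canonization & Exponent $\lambda$\\
\midrule
Lexsort (point clouds), degree sort (graphs) & $1$\\
Hilbert sort (point clouds) & $H(\sigma)$\\
Argmax sort (point clouds and graphs) & $\sigma^2$\\
\bottomrule
\end{tabular}
\end{center}
Here $H(\sigma)$ is the entropy, in bits, of the sign of a coordinate of $x$ given $\theta$. It satisfies $\sigma^2<H(\sigma)<1$ and $H(\sigma)\ge0.9\sigma$.
\end{theorem}

\begin{proof}[Proof idea]
To approximate a canonized input within distance $R$, one must guess the positions of $\beta n$ items. Each position carries $\log n$ nats, and the exponent is the fraction of this information that the template fails to predict. Hypercontractivity shows that this fraction is at least $\sigma^2$. The position of the largest of many Gaussians attains the bound. Hilbert sort relies on signs, which are less stable, and Lexsort relies on the fine digits of one coordinate, which the noise erases.
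\end{proof}

For example, at $\sigma=0.1$ the exponent is $1$ for Lexsort, at least $0.09$ for Hilbert sort, and $0.01$ for argmax sort.

\begin{conclusionbox}{Conclusion 3}
On noisy high-dimensional point clouds, Hilbert sort improves on Lexsort but is not optimal. Argmax sort has the best exponent of any canonization, for both point clouds and graphs.
\end{conclusionbox}

\section{Conclusion}
We located canonization within the hierarchy of \cite{source}. A canonization fixed in advance can guarantee a weighted geometric mean of the invariant and agnostic complexities, with an inverse-square trade-off between the weight and the loss in accuracy. In general it can do no better.

\paragraph{Limitations and Future Work}
The canonization of Section \ref{sec:upper} is an existence result, and we make no claim about computing it efficiently. Argmax sort is efficient, but we prove its optimality only in the model \eqref{eq:model}, and we have not tested it experimentally. Our point cloud lower bound requires $d/\log n\to\infty$. The factor $(2/\epsilon)^C$ makes Theorem \ref{thm:main}(b) informative mainly for large groups. The lower bounds concern covering and uniform convergence, so they do not exclude learners with further structure or canonizations fitted to the data. Closing the additive gap in Corollary \ref{cor:sharp} remains open.

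\appendix
\section{Proofs}

\subsection{Construction of the Canonization}\label{app:construction}
Both upper bounds follow from the next proposition, which covers the canonized image of a single ball of the quotient.

\begin{proposition}\label{prop:list}
For every $\eta\in(0,1)$ there is $C=C(\eta)$ such that every closed $\G\le O(D)$ has a seeded canonization $c$ with the following property. Let $y\in\R^D$, $r\in(0,4]$, $\alpha\in(0,1]$ and $\delta\in(0,1/2]$, and let $V\subset\R^D$ be finite and nonempty. There is a random set $\cL$, depending on the seed and on auxiliary randomness, with
\[
\E|\cL|\le\delta^{-C}|V|^\alpha,
\]
such that whenever $\rho_\G(x,y)\le r$ and $V$ is an $s$-cover of $\G x$,
\[
\PP\Big(\dist(c(x),\cL)^2\le(1+\eta)(s^2+r^2/\alpha)\Big)\ge1-\delta.
\]
\end{proposition}

In this subsection $\gamma=\eta/20$, and $C$ denotes constants that depend only on $\gamma$.

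\paragraph{Poisson sampling}
Let $W$ be a probability measure, and let $\Pi$ be a Poisson process of pairs $(a,w)$ with intensity $da\otimes W$, where $a>0$. Given a positive probability density $f$ with respect to $W$, call $a/f(w)$ the \emph{score} of $(a,w)$. By the mapping theorem, the pairs $(a/f(w),w)$ form a Poisson process with intensity $da\otimes fW$. Thus the scores form a unit-rate Poisson process. The point of least score, which we call the \emph{winner}, is almost surely unique. Its score has mean $1$, and its $w$ has law $fW$.

By the Mecke formula, two such densities $f,f'$ have the same winner with probability
\begin{equation}\label{eq:agree}
\int\frac{dW(w)}{\int\max\big(\frac{f(v)}{f(w)},\frac{f'(v)}{f'(w)}\big)\,dW(v)}
\ge\frac{\int\min(f,f')\,dW}{\int\max(f,f')\,dW}\ge1-2\,\mathrm{TV}(f,f').
\end{equation}
These facts are standard \cite{lieg,angel,liana}.

\paragraph{The path law}
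Let $P_x$ be the law of $Y_t=t\,gx+B_t$, where $g$ is Haar distributed and $B$ is an independent standard Brownian motion in $\R^D$. On $[0,t]$, its density with respect to Wiener measure is $F_x(t,Y_t)$, where
\[
F_x(t,z)=\int_\G\exp\big(\langle gx,z\rangle-t|x|^2/2\big)\,dg.
\]
Put $t_0=0$ and $t_i=(1+\gamma)^{i-1}$ for $i\ge1$. We call $[t_{i-1},t_i]$ the $i$-th block, and let $W_i$ be Wiener measure on paths of its length. Given a past ending at $Y_{t_{i-1}}=z$, the increment $w$ over this block has density
\[
f_{x,i}(w\mid z)=\frac{F_x\big(t_i,\,z+w(t_i-t_{i-1})\big)}{F_x(t_{i-1},z)}>0
\]
with respect to $W_i$.

\paragraph{The canonization}
The seed is a sequence of independent Poisson processes $\Pi_i$ with intensities $da\otimes W_i$. Build a path $Y^x$ block by block, appending in block $i$ the winner of $\Pi_i$ for the density $f_{x,i}(\cdot\mid Y^x_{t_{i-1}})$. Set
\[
c(x)=\lim_{i\to\infty}Y^x_{t_i}/t_i
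\]
if every block has a unique winner and the limit exists and lies in $\G x$. Otherwise, let $c(x)$ be the lexicographically least point of the compact set $\G x$.

All these operations are measurable and depend on $x$ only through its orbit, so $c$ is a seeded canonization. For each fixed $x$, the path $Y^x$ has law $P_x$. Hence the first case occurs almost surely, and $Y^x_t-t\,c(x)$ is a Brownian motion independent of $c(x)$.

\begin{lemma}[Listing the paths]\label{lem:paths}
Let $y\in\R^D$, $r>0$, $\delta\in(0,1/2]$, and suppose that $\Lambda=t_Kr^2/2\ge1$. There is a random set $\cP$ of paths on $[0,t_K]$ with $\E|\cP|\le\delta^{-C}e^{(1+4\gamma)\Lambda}$, such that for each $x$ with $\rho_\G(x,y)\le r$, the restriction of $Y^x$ belongs to $\cP$ with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
We may assume that $|x-y|\le r$. Given $g$, the two path laws are Brownian motions whose drifts differ by at most $r$. The data processing inequality therefore gives
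\begin{equation}\label{eq:div}
\mathrm{KL}\big(P_x|_{[0,t]}\,\big\|\,P_y|_{[0,t]}\big)\le\frac{tr^2}2,\qquad
\E\Big(\frac{F_x}{F_y}(t,Y^x_t)\Big)^{\gamma}\le e^{\gamma(1+\gamma)tr^2/2}.
\end{equation}

\emph{Early blocks.} Let $i_0\ge0$ be the largest index with $r\sqrt{t_{i_0}}\le\gamma\delta/12$. Then $i_0<K$. Consider $f_{x,i}$ and $f_{y,i}$, both conditioned on $Y^x_{t_{i-1}}$. By \eqref{eq:div}, the chain rule and Pinsker's inequality, their expected total variation distance is at most $r\sqrt{t_i}/2$. If $Y^x$ and $Y^y$ first differ in block $i$, these two densities have different winners. By \eqref{eq:agree}, the probability that the paths differ on $[0,t_{i_0}]$ is at most
\[
\sum_{i\le i_0}r\sqrt{t_i}\le\frac4\gamma\,r\sqrt{t_{i_0}}\le\frac\delta3.
\]

\emph{The list.} Call the blocks $i_0<i\le K$ late. Their number $J$ satisfies $(1+\gamma)^{J-1}\le2\Lambda(12/(\gamma\delta))^2$, so $J\le C\log(\Lambda/\delta)$. Consider all paths that follow $Y^y$ until $t_{i_0}$ and then append, in each late block, an arbitrary point of $\Pi_i$. Let $S_i$ be the score of that point for $f_{y,i}$, conditioned on the current position of the path. Put the path in $\cP$ if
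\[
\prod_{i\text{ late}}\max(1,S_i)\le M:=2^J(3/\delta)^{1+1/\gamma}e^{(1+\gamma)\Lambda}.
\]
For any past, the scores in the next block form a unit-rate Poisson process. Bound the indicator of the last condition by $\big(M/\prod_i\max(1,S_i)\big)^{1+\gamma}$ and sum one block at a time. This gives
\[
\E|\cP|\le M^{1+\gamma}\Big(\int_0^\infty\max(1,a)^{-1-\gamma}da\Big)^J
=M^{1+\gamma}(1+1/\gamma)^J\le(\Lambda/\delta)^Ce^{(1+3\gamma)\Lambda}.
\]
Since $\Lambda^C=O(e^{\gamma\Lambda})$ and $\delta\le1/2$, the size bound follows.

\emph{Membership.} Along $Y^x$, let $E_i$ be the winning score for $f_{x,i}$, and let $R_i=f_{x,i}/f_{y,i}$ at the winner. Then $S_i=E_iR_i$, so $\max(1,S_i)\le R_i(R_i^{-1}+E_i)$. The product of all the $R_i$ telescopes, and we obtain
\[
\prod_{i\text{ late}}\max(1,S_i)\le\frac{F_x}{F_y}(t_K,Y^x_{t_K})\cdot U,
\qquad U=\prod_{i\le i_0}R_i^{-1}\prod_{i\text{ late}}(R_i^{-1}+E_i).
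\]
Given the earlier blocks, both $R_i^{-1}$ and $E_i$ have mean $1$, so $\E U=2^J$. By Markov's inequality and \eqref{eq:div}, each of the bounds
\[
U\le3\cdot2^J/\delta,\qquad \frac{F_x}{F_y}(t_K,Y^x_{t_K})\le(3/\delta)^{1/\gamma}e^{(1+\gamma)\Lambda}
\]
fails with probability at most $\delta/3$. If both hold and the early blocks agree, then $Y^x$ is in the list.
\end{proof}

\begin{lemma}[Locating the drift]\label{lem:read}
Let $V$ be finite, let $\dist(u,V)\le s$, and let $Y_t=tu+B_t$. Let $\hat u_t$ be the average of the points $v\in V$ with weights proportional to $\exp(\langle v,Y_t\rangle-t|v|^2/2)$. For $T>0$, with probability at least $1-2\delta$,
\[
\frac{1-\gamma}T\int_0^T|\hat u_t-u|^2dt\le(1+\gamma)s^2+\frac{2\log|V|+4\gamma^{-1}\log(1/\delta)}T.
\]
\end{lemma}

\begin{proof}
The weights are proportional to the summands of
\[
Z_t=\frac1{|V|}\sum_{v\in V}\exp\big(\langle v-u,B_t\rangle-t|v-u|^2/2\big).
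\]
By It\^o's formula, $dZ_t=Z_t\langle\hat u_t-u,dB_t\rangle$. Hence $\log Z_T=X-A/2$, where $X=\int_0^T\langle\hat u_t-u,dB_t\rangle$ and $A=\int_0^T|\hat u_t-u|^2dt$. Keeping only the summand of a point $v_*$ with $|v_*-u|\le s$ gives
\[
A/2\le X+\langle u-v_*,B_T\rangle+Ts^2/2+\log|V|.
\]
Both $\exp(\gamma X-\gamma^2A/2)$ and $\exp(\gamma\langle u-v_*,B_T\rangle-\gamma^2Ts^2/2)$ have mean at most $1$. So with probability at least $1-2\delta$,
\[
X+\langle u-v_*,B_T\rangle\le\gamma A/2+\gamma Ts^2/2+2\gamma^{-1}\log(1/\delta).
\]
Substituting proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:list}]
Put $\delta'=\delta/4$ and
\[
\Lambda_0=\frac{\alpha\log|V|}{1+7\gamma}+\frac8\gamma\log\frac1{\delta'}.
\]
Let $T=t_K$ be the first block endpoint with $Tr^2/2\ge\Lambda_0$. Since $t_1r^2/2\le8\le\Lambda_0$, we have $Tr^2/2\le(1+\gamma)\Lambda_0$. As $(1+\gamma)(1+4\gamma)\le1+7\gamma$, Lemma \ref{lem:paths} gives a set $\cP$ of expected size at most $\delta^{-C}|V|^\alpha$, which misses $Y^x$ with probability at most $\delta'$.

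Draw $\lceil2\gamma^{-1}\log(1/\delta')\rceil$ independent uniform times in $[0,T]$. Let $\cL$ consist of the estimates $\hat u_t$ at these times, computed from each path in $\cP$. It has the required expected size, after increasing $C$.

Apply Lemma \ref{lem:read} to $Y^x$, conditionally on $u=c(x)$. With probability at least $1-2\delta'$, the time average of $|\hat u_t-c(x)|^2$ is at most
\[
\frac{1+7\gamma}{1-\gamma}\,\big(s^2+r^2/\alpha\big).
\]
By Markov's inequality, a uniform time gives at most $1+\gamma$ times the average with probability at least $\gamma/2$. So all the sampled times fail with probability at most $\delta'$. The total failure probability is at most $4\delta'=\delta$, and $(1+\gamma)(1+7\gamma)/(1-\gamma)\le1+\eta$.
\end{proof}

\subsection{Proofs for Section \ref{sec:upper}}\label{app:upper}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
Let $y_1,\dots,y_N$ be the centers of a cover attaining $\N_\delta(\mu/\G,\epsilon)$, and let $A$ be the set of inputs it covers. Apply Proposition \ref{prop:list} to each $y_j$, with $V=\G y_j$, $r=s=\epsilon$ and failure probability $\delta^2/2$. Let $\cL$ be the union of the lists.

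By Fubini's theorem, the set of $x\in A$ with $\dist(c(x),\cL)>L\epsilon$ has expected mass at most $\delta^2/2$. By Markov's inequality, with probability at least $1-\delta$ this mass is at most $\delta$ and $|\cL|\le2\E|\cL|/\delta$. This gives \eqref{eq:finite}.
\end{proof}

For Theorem \ref{thm:main} we use the canonization of Proposition \ref{prop:list} with $\eta=1/5$. Given finite nonempty sets $Q,V\subset\R^D$ and $r>0$, let
\[
A_r=\big\{x:\ \rho_\G(x,Q)\le r\ \text{ and }\ \PP_g(\dist(gx,V)\le r)\ge1/2\big\},
\]
where $g$ is Haar distributed. By the invariance of $\mu$ and Markov's inequality,
\begin{equation}\label{eq:Ar}
\mu(\R^D\setminus A_r)\le\mu\big(\rho_\G(x,Q)>r\big)+2\mu\big(\dist(x,V)>r\big).
\end{equation}

\begin{lemma}\label{lem:holder}
For $r\le2$, $\alpha\in(0,1]$ and $\delta\in(0,1/2]$, there is a random set $\cL$ with $\E|\cL|\le\delta^{-C}|Q|^{1-\alpha}|V|^\alpha$ such that each $x\in A_r$ satisfies $\dist(c(x),\cL)\le7r/\sqrt\alpha$ with probability at least $1-\delta$.
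\end{lemma}

\begin{proof}
Let $y_1,\dots,y_p$ be a maximal subset of $A_r$ with pairwise quotient distances greater than $2r$. Then $p\le|Q|$, and the sets $V_j=\{v\in V:\rho_\G(v,y_j)\le r\}$ are disjoint.

Give the orbit $\G y_j$ its uniform measure. Some $r$-ball centered in $V_j$ has mass at least $1/(2|V_j|)$. By homogeneity, so does every $2r$-ball centered on the orbit. Hence a maximal subset $V_j'$ of the orbit with pairwise distances greater than $4r$ has at most $2|V_j|$ points. It is a $4r$-cover of the orbit.

Each $x\in A_r$ has $\rho_\G(x,y_j)\le2r$ for some $j$, and then $V_j'$ is a $6r$-cover of $\G x$. Apply Proposition \ref{prop:list} to each triple $(y_j,2r,V_j')$ and take the union of the lists. The squared radius is at most $\frac65(36+4/\alpha)r^2\le49r^2/\alpha$. The size bound follows from H\"older's inequality:
\[
\sum_{j=1}^p|V_j'|^\alpha\le p^{1-\alpha}\Big(\sum_{j=1}^p2|V_j|\Big)^\alpha\le2|Q|^{1-\alpha}|V|^\alpha.\qedhere
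\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(a) Let $Q$ and $V$ be the centers of covers attaining $\N_\delta(\mu/\G,\epsilon)$ and $\N_\delta(\mu,\epsilon)$. By \eqref{eq:Ar}, $\mu(A_\epsilon)\ge1-3\delta$. Apply Lemma \ref{lem:holder} with failure probability $\delta^2/2$, and conclude by Markov's inequality as in the proof of Theorem \ref{thm:finite}.

(b) The distance to the training set, truncated at $1$, is a $1$-Lipschitz function that vanishes on that set. The truncated quotient distance is also invariant. By the definition of sample complexity, there are therefore sets with $|Q|\le\minv(\epsilon)$ and $|V|\le\magn(\epsilon)$ such that
\[
\int\min(1,\rho_\G(x,Q))\,d\mu\le\epsilon,\qquad\int\min(1,\dist(x,V))\,d\mu\le\epsilon.
\]
Let $r(x)=\min(1,\inf\{r:x\in A_r\})$. Integrating \eqref{eq:Ar} over $r\in(0,1)$ gives $\int r(x)\,d\mu\le3\epsilon$.

Let $\cL$ consist of the origin and the lists of Lemma \ref{lem:holder}, with $\delta=\epsilon/2$, for all radii $\epsilon,2\epsilon,4\epsilon,\dots$ that are at most $2$. Then $\E|\cL|\le(2/\epsilon)^C|Q|^{1-\alpha}|V|^\alpha$. If $r(x)<1$, then $x\in A_r$ for one of these radii with $r\le\epsilon+2r(x)$. It follows that
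\[
\E\int\min(1,\dist(c(x),\cL))\,d\mu\le\frac\epsilon2+\frac7{\sqrt\alpha}\int(\epsilon+2r(x))\,d\mu\le\frac{50\epsilon}{\sqrt\alpha}.
\]

Rounding $c(x)$ to the nearest point of $\cL$ changes any $1$-Lipschitz function with values in $[0,1]$ by at most $\min(1,\dist(c(x),\cL))$. Also, a distribution on $\cL$ and its empirical distribution from $m$ samples have expected $\ell_1$ distance at most $\sqrt{|\cL|/m}$. Thus the generalization gap is at most $100\epsilon/\sqrt\alpha+\sqrt{\E|\cL|/m}$. Take $m=\lceil\E|\cL|/\epsilon^2\rceil$.
\end{proof}

\subsection{Proofs for Section \ref{sec:lower}}\label{app:lower}
We work in the model \eqref{eq:model}, with a faithful permutation action and $\log|\G|=o(D)$. All estimates are uniform in the canonization, so we may fix the seed and average over it at the end.

Almost surely there is a unique $h(x)\in\G$ with $c(x)=h(x)x$. We call it the \emph{pose}. Since $h(gx)=h(x)g^{-1}$ and $x\sim N(0,I/D)$ has an invariant law, the pose is uniform on $\G$ when we do not condition on $\theta$.

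\begin{lemma}\label{lem:hyper}
Let $\kappa(x)$ take finitely many values, each with probability at most $p$. For every $\gamma>0$, the sum of the $N$ largest probabilities $\PP(\kappa(x)=j\mid\theta)$ has expectation at most
\[
\big(Np^{\sigma^2/(1+\gamma)}\big)^{\gamma/(1+\gamma)}.
\]
\end{lemma}

\begin{proof}
Nelson's hypercontractive inequality \cite{nelson} states that $\|\E[f(x)\mid\theta]\|_{1+\gamma}\le\|f(x)\|_{1+\tau^2\gamma}$ for every $f$. Applying it to indicators gives
\[
\sum_j\E\,\PP(\kappa=j\mid\theta)^{1+\gamma}\le\sum_j\PP(\kappa=j)^{1+\sigma^2\gamma/(1+\tau^2\gamma)}\le p^{\sigma^2\gamma/(1+\gamma)}.
\]
By H\"older's inequality, the expectation in the lemma is at most $N^{\gamma/(1+\gamma)}$ times the left side raised to the power $1/(1+\gamma)$.
\end{proof}

For a permutation matrix $g$ and $t\le1$, the Gaussian quadratic form $\langle g\theta,\theta\rangle$ deviates from its mean by more than $t$ with probability at most $2e^{-\Omega(Dt^2)}$. So with probability $1-o(1)$,
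\begin{equation}\label{eq:typical}
\max_{g\in\G}\big|\langle g\theta,\theta\rangle-\operatorname{tr}(g)/D\big|=o(1).
\end{equation}

\begin{lemma}\label{lem:ball}
Fix $R\in(\sigma,1)$, a template satisfying \eqref{eq:typical}, and at most $|\G|$ centers $v\in\R^D$. There are probability distributions $\pi_v$ on $\G$ such that, with probability $1-o(1)$ over $z$, for all $h\in\G$ and all centers $v$,
\[
|hx-v|\le R\quad\Longrightarrow\quad\frac1D\sum_{e=1}^D\big(1-\pi_v\{g:g(e)=h(e)\}\big)^2\le\frac{R^2-\sigma^2}{\tau^2}+o(1).
\]
The error terms are uniform in the centers.
\end{lemma}

\begin{proof}
Put $a=|\tau h\theta-v|$. Then
\[
|hx-v|^2=a^2+\sigma^2|z|^2+2\sigma\langle hz,\tau h\theta-v\rangle.
\]
The inner product is a centered Gaussian with variance $a^2/D$. By a union bound over at most $|\G|^2$ pairs $(h,v)$, with probability $1-o(1)$ it is at most $o(1)\cdot a$ in absolute value for all of them. Also $|z|=1+o(1)$. So $|hx-v|\le R$ implies $a^2\le R^2-\sigma^2+o(1)$.

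Write the projection of $v$ onto the convex hull of $\tau\G\theta$ as $\tau W\theta$, where $W=\sum_g\pi_v(g)g$. Projection does not increase the distance to $\tau h\theta$. Expanding the square and using \eqref{eq:typical},
\[
a^2/\tau^2\ge|(h-W)\theta|^2=\|h-W\|_F^2/D+o(1).
\]
Finally, the $(h(e),e)$ entry of $h-W$ is $1-\pi_v\{g:g(e)=h(e)\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
For translations, $g(e)=h(e)$ only if $g=h$. Since $(R^2-\sigma^2)/\tau^2<1$, the conclusion of Lemma \ref{lem:ball} bounds $\pi_v(h)$ below by a positive constant. Each center therefore accounts for $O(1)$ poses.

Let $N=\lfloor|\G|^{\sigma^2-\xi}\rfloor$, and let $M_\theta(R)$ be the supremum of the $c\mu_\theta$-mass of $N$ balls of radius $R$. For templates satisfying \eqref{eq:typical}, $M_\theta(R)$ is at most $o(1)$ plus the sum of the $O(N)$ largest conditional probabilities of the pose. Lemma \ref{lem:hyper}, with $p=1/|\G|$ and small $\gamma$, gives $\E M_\theta(R)\to0$. This proves the covering bound.

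For the sample complexity, choose $R'\in(R,1)$, and let $f$ be the distance to the canonized training set, truncated at $1$. With at most $N$ samples, $f\circ c$ has empirical mean $0$ and true mean at least $R'(1-M_\theta(R'))$. With probability tending to $1$ over $\theta$, the average of this quantity over the seed exceeds $R$.

For the models $\frac1\ell\sum_jf\circ c_j$ and $m$ samples with $\ell m\le N$, let $f$ be the truncated distance to all $\ell m$ points $c_j(x_i)$, and apply the same estimate to each $c_j$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:seed}]
Each cell $F_h=\{x:c(x)=hx\}$ has measure $1/|\G|$ under $N(0,I/D)$. Gaussian concentration \cite{maurey} gives $\PP(\dist(\theta,F_h)>t)\le|\G|e^{-Dt^2/4}$. Take $t^2=12\log|\G|/D=o(1)$. By a union bound, some $\theta$ satisfying \eqref{eq:typical} is within $t$ of every cell.

Choose $x_h\in F_h$ with $|x_h-\theta|\le2t$, and let $A=\bigcup_h\G x_h$. This set lies within $2t$ of $\G\theta$, so $\N(A/\G,\epsilon)=1$ and $\N(A,\epsilon)\le|\G|$. By \eqref{eq:typical}, the $|\G|$ points $c(x_h)=hx_h$ have pairwise distances $\sqrt2+o(1)>2\epsilon$. Hence $\N(c(A),\epsilon)\ge|\G|$, and the claim follows because $c(A)\subseteq A$.
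\end{proof}

\subsection{Proofs for Section \ref{sec:case}}\label{app:case}
We prove Theorem \ref{thm:case}. Here $\log|\G|\le n\log n=o(D)$, so the lemmas above apply. For a canonization, $h=h(x)$ is the pose, and $h(i)$ is the position given to item $i$. For the agnostic distribution $\mu_\theta$, we let $h$ be a uniform permutation independent of $\theta$ and $z$.

\paragraph{Step 1: a cover predicts $\beta n$ positions.}
Fix $\beta'\in(0,\beta)$ and $N\le n!$ centers. The right side in Lemma \ref{lem:ball} equals $1-\beta^k+o(1)$. Given $v$ and $h$, call an item $i$ good if $\pi_v\{g:g(i)=h(i)\}\ge\xi$. Every coordinate involving an item that is not good contributes at least $(1-\xi)^2$ to the sum in that lemma. So if $|hx-v|\le R$, the fraction $\phi$ of good items satisfies
\[
(1-\xi)^2(1-\phi^k)\le1-\beta^k+o(1).
\]
For a small enough constant $\xi$, this gives $\phi\ge\beta'$. For each $v$ and $i$, at most $1/\xi$ values of $h(i)$ make $i$ good. We conclude:

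\begin{quote}
$(*)$ For each $I\subset[n]$ of size $\lceil\beta'n\rceil$, the template and the centers determine a list of at most $N\xi^{-n}$ maps $I\to[n]$. Outside an event of probability $o(1)$, if $hx$ is covered, then $h|_I$ is in its list for some $I$.
\end{quote}

There are at most $2^n$ sets $I$. Without conditioning on $\theta$, each possible value of $h|_I$ has probability
\[
p=(n-|I|)!/n!=\exp\big(-(\beta'+o(1))n\log n\big).
\]

\paragraph{Step 2: predicting $\beta n$ positions gives a cover.}
Fix $\beta''\in(\beta,1)$. Let $I$ be the set of items that $h$ puts in the first $\lceil\beta''n\rceil$ positions, and call $(I,h|_I)$ the \emph{prefix} of $h$. Let $\theta_I$ agree with $\theta$ on the coordinates involving only items of $I$, and vanish elsewhere. The center $\tau h\theta_I$ depends only on $\theta$ and the prefix. By Gaussian concentration and a union bound over at most $2^n$ sets $I$, with probability $1-o(1)$,
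\[
|hx-\tau h\theta_I|^2=|x-\tau\theta_I|^2=1-\tau^2(\beta'')^k+o(1)<R^2.
\]
So any list of prefixes that depends on $\theta$ and contains the true prefix with probability $1-o(1)$ gives a cover of at most the same size. Listing all prefixes, and letting $\beta''\downarrow\beta$, bounds every covering number in the theorem by $\exp((\beta+o(1))n\log n)$.

\paragraph{Step 3: general lower bounds.}
In the agnostic case, $h$ is independent of $\theta$. By $(*)$, the covered mass is at most $o(1)+2^nN\xi^{-n}p$. Letting $\beta'\uparrow\beta$ proves the formula for $\N_\delta(\mu_\theta,R)$.

For an arbitrary canonization, suppose that $\log N\le(\sigma^2\beta'-\zeta)n\log n$ for some fixed $\zeta>0$. Apply Lemma \ref{lem:hyper} to $h|_I$, with small $\gamma$. The largest conditional mass of a list of $N\xi^{-n}$ maps has expectation $e^{-\Omega(n\log n)}$. Summing over $I$ shows that, with probability tending to $1$, any $N$ balls cover mass $o(1)$. This proves the lower bound with exponent $\sigma^2$.

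For Lexsort and degree sort, the pose is almost surely a function of $n$ independent Gaussian statistics, namely the first coordinates or the row sums. The log-ratio of their density given $\theta$ to their unconditional density is a sum of $n$ i.i.d.\ integrable terms, whose law depends only on $\sigma$. With probability $1-o(1)$ it is at most $C_\sigma n$. By $(*)$, the covered mass is then at most $o(1)+e^{C_\sigma n}2^nN\xi^{-n}p$. Together with Step 2, this gives exponent $1$.

\paragraph{Step 4: sorting by codes.}
Suppose that points are sorted by codes $\kappa_i\in[b]^q$, in a fixed order of the codes, where $q\to\infty$ and $n\le b^q\le n^{1+o(1)}$. Suppose that the digits are computed by a common rule from disjoint blocks of coordinates, and that each is uniform on $[b]$. Write the entropy of a digit given $\theta$ as $\lambda_n\log b$.

Let $\iota_i=-\log\PP(\kappa_i\mid\theta)$, evaluated at the realized code. This is a sum of $q$ i.i.d.\ terms with mean $\lambda_n\log b$. Each term exceeds $\log b+t$ with probability at most $e^{-t}$, so its variance is $O(\log^2b)$. Therefore
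\[
\E\sum_i|\iota_i-q\lambda_n\log b|=O(n\sqrt q\log b)=o(n\log n).
\]
The codes are independent given $\theta$. Thus, with probability $1-o(1)$, for all $I$ simultaneously,
\begin{equation}\label{eq:aep}
\PP\big((\kappa_i)_{i\in I}\mid\theta\big)=\exp\big(-(\lambda_n|I|+o(n))\log n\big).
\end{equation}

Given $\theta$ and a set $I$ of size $\lceil\beta''n\rceil$, at most $\exp((\lambda_n\beta''+o(1))n\log n)$ assignments of codes satisfy \eqref{eq:aep}. The set $I$ and its codes determine the prefix up to ties. Since $j!\le2^{\binom j2}$, the number of ways to resolve the ties is at most $2^X$, where $X$ counts pairs of equal codes. We have $\E X\le n/2$, so we may restrict to $X\le n\sqrt{\log n}$. By Step 2, the exponent is at most $\limsup\lambda_n$.

\paragraph{Step 5: argmax sort.}
Here $b\to\infty$ and $q\to\infty$. Rescale the coordinates of one block to unit variance. Let $J$ be the position of the largest $x_j$, and let $M_b=\E\max_jx_j=(1+o(1))\sqrt{2\log b}$. Since $\E[\theta\mid x]=\tau x$, we have $\E\theta_J=\tau M_b$. Entropy is at most cross-entropy, so for every $a>0$,
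\[
\lambda_n\log b\le\E\Big[-\log\frac{e^{a\theta_J}}{\sum_je^{a\theta_j}}\Big]\le-a\tau M_b+\log b+\frac{a^2}2.
\]
Taking $a=\tau M_b$ gives $\lambda_n\le\sigma^2+o(1)$. Steps 3 and 4 now give exponent $\sigma^2$ for point clouds.

For graphs, the anchors depend only on the diagonal, which is independent of the off-diagonal entries of $(\theta,z)$. Given the ordered anchors, Step 4 therefore applies to the remaining vertices. There are at most $n^{\lceil\sqrt n\rceil}=e^{o(n)}$ choices of ordered anchors. Taking the union of their lists does not change the exponent.

\paragraph{Step 6: Hilbert sort.}
Let $q=\lceil\log_2n\rceil$. In reflected Gray code order, orthants that share their $q$ leading signs are consecutive. So Step 4 applies with $b=2$ and $\lambda_n=H(\sigma)$, and gives the upper bound.

For the lower bound, note that the histogram of the codes has at most $\binom{n+2^q-1}n\le2^{3n}$ possible values. Given the histogram, the position $h(i)$ determines $\kappa_i$. By $(*)$, on a covered input the codes on some $I$ are among $2^{3n}N\xi^{-n}$ listed assignments. By \eqref{eq:aep}, the covered mass is at most
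\[
o(1)+2^{4n}N\xi^{-n}\exp\big(-(H(\sigma)\beta'+o(1))n\log n\big).
\]
Hence the exponent is exactly $H(\sigma)$.

It remains to estimate $H(\sigma)$. We have $H(\sigma)<1$ because the sign is not independent of $\theta$. A bit that equals $1$ with probability $u$ has entropy at least $4u(1-u)$ bits. Thus $H(\sigma)$ is at least twice the probability that two conditionally independent copies of a coordinate have different signs. These copies are jointly Gaussian with correlation $\tau^2$, so
\[
H(\sigma)\ge\frac2\pi\arccos(1-\sigma^2).
\]
The right side exceeds $\sigma^2$ by the strict concavity of $\arccos$ on $[0,1]$. It is at least $0.9\sigma$ because $\arccos(1-\sigma^2)\ge\sqrt2\,\sigma$. \qed

\end{document}
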